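# Excitation Maximization Can Destabilize Composite Learning Control Under White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Composite learning backstepping control (CLBC) stores the data window with the largest excitation strength and replays it in the adaptive law. This paper asks whether that choice is safe when part of the excitation comes from noise. It is not. We consider single-parameter plants of any order with a bounded, positive, algebraically saturating matched regressor, and control gains that satisfy a positivity condition. White input noise of any intensity then makes the time-averaged tracking and estimation errors diverge almost surely, at a rate between $\sqrt{\log t/\log\log t}$ and $\sqrt{\log t}$. This happens although persistent excitation holds and the same loop without memory is bounded in mean square. Dividing the strength by a weight of order $\log t$ before maximizing keeps the stored estimate bounded for every smooth strict-feedback plant, as long as its solution exists. For the adaptive law driven by the memory alone, no nondecreasing weight of smaller order has this property.

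**Index Terms**—Adaptive control, composite learning, data selection, parameter drift, stochastic stability.

Online data memory allows adaptive controllers to identify parameters under interval excitation (IE) instead of persistent excitation (PE). It is also a natural protection against disturbance-induced parameter drift, which is classically attributed to insufficient excitation [1]. Since memory is finite, some rule must decide which data to keep. Concurrent learning maximizes the minimum singular value of a data stack [2], and composite learning maximizes that of an excitation matrix over a moving window [3]. Spectral forgetting is an alternative that does not select windows [4].

Shi, Li, Wen, and Pan [5] combined composite learning with modular backstepping [6] and high-order tuners [7]. Their CLBC overwrites its memory whenever a window attains a new maximum of the excitation strength. They state exponential stability results in the absence of noise and report good performance in noisy simulations.

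Robustness analyses of memory-based estimation usually start from a uniform bound on the errors in the stored data [8]–[10]. Such a bound holds for any selection rule, so it does not show what the rule does to zero-mean noise. In decision theory, choosing the best of many noisy alternatives is known to bias its estimated value [11]. In adaptive control, a biased estimate also changes the plant state, and hence the data from which the next choice is made.

These works leave two questions open:

1. Can the selection rule alone destroy the stability of a persistently excited loop?
2. How much must the rule be changed to keep the estimate bounded for all plants?

This paper studies both questions for CLBC with white noise in the input channel. The instability analysis proceeds as follows: first, nearly maximal windows are shown to contain a tracking error of one sign; second, a maximum principle turns that error into a bias of the stored estimate; third, a change of measure shows that a well-tuned loop eventually produces such a window; finally, a counting argument bounds the time-averaged errors from below. There are two contributions:

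1. CLBC is proved to be almost surely unstable, with the rate determined up to a factor $\sqrt{\log\log t}$, for saturating matched regressors and gains satisfying a positivity condition (Theorem 1). We know of no earlier proof that excitation maximization causes instability.
2. A logarithmic aging weight is shown to bound the stored estimate for all smooth strict-feedback plants (Theorem 2). Its order is necessary when the adaptive law uses only the memory (Theorem 3).

The logarithm is the usual scale of Gaussian window maxima [12]. It resembles the logarithm in the Lai–Wei condition for least squares [13], but here it counts the windows that have been tried.

*Notation:* $r^+:=\max\{r,0\}$, $\sigma_{\min}$ is the minimum singular value, $b:=[0,\dots,0,1]^T\in\mathbb R^n$, and $(K*f)(t):=\int_0^\infty K(s)f(t-s)ds$. Closed-loop signals are extended by zero to $t<0$. "Almost surely" is abbreviated a.s. The positive constants $c$ and $C$ may change between lines. They are deterministic and do not depend on the noise intensity, the unknown parameter, the reference, or the initial state.

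## I. Problem Formulation

Consider the strict-feedback system

$$
\begin{aligned}
\dot x_i&=x_{i+1}+\varphi_i^T(x_1,\dots,x_i)\theta,\qquad i=1,\dots,n-1,\\
dx_n&=\big(\varphi_n^T(x)\theta+\beta(x)u\big)dt+\varepsilon\,dW,
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$ is measured, $\theta\in\mathbb R^N$ is unknown, $\varphi_i$ and $\beta$ are known, $W$ is a standard Brownian motion, and $\varepsilon>0$. The output $x_1$ is to follow a reference $y_{\rm r}$.

*Definition 1:* A regressor $\Phi$ is of IE if $\int_{t-\tau}^t\Phi\Phi^Tds\ge\sigma I$ for some $t,\tau,\sigma>0$. It is of PE if this holds for all large $t$ with fixed $\tau$ and $\sigma$.

*Definition 2:* A signal $f$ is bounded in mean square if $\limsup_{t\to\infty}t^{-1}\int_0^t\|f\|^2ds<\infty$.

Definition 2, applied to each sample path, is the customary stability requirement in stochastic adaptive control [14]. The objective is to determine how it is affected by the choice of the stored window.

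## II. Modular Backstepping Control Design

This section recalls the controller of [5].

*Assumption 1:* The functions $\varphi_i$ and $\beta$ are smooth, and $\beta$ does not vanish. The reference is deterministic, and $y_{\rm r},\dots,y_{\rm r}^{(n)}$ are continuous and bounded.

Let $\hat\theta$ be the parameter estimate, $\tilde\theta:=\theta-\hat\theta$, and $v_0=e_0=0$. For gains $k_1,\dots,k_n>0$, define

$$
\begin{aligned}
e_i&=x_i-v_{i-1}-y_{\rm r}^{(i-1)},\qquad \psi_i=\varphi_i-\sum_{j=1}^{i-1}\frac{\partial v_{i-1}}{\partial x_j}\varphi_j,\\
v_i&=-k_ie_i-e_{i-1}-\psi_i^T\hat\theta+\sum_{j=1}^{i-1}\Big(\frac{\partial v_{i-1}}{\partial x_j}x_{j+1}+\frac{\partial v_{i-1}}{\partial\hat\theta^{(j-1)}}\hat\theta^{(j)}+\frac{\partial v_{i-1}}{\partial y_{\rm r}^{(j-1)}}y_{\rm r}^{(j)}\Big),
\end{aligned}
$$

and apply $u=(v_n+y_{\rm r}^{(n)})/\beta$. Since $v_{n-1}$ does not depend on $x_n$, no Itô correction arises, and

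$$
de=(\Lambda e+\Phi^T\tilde\theta)dt+\varepsilon b\,dW.\tag{2}
$$

Here $\Phi:=[\psi_1,\dots,\psi_n]$, and $\Lambda$ is tridiagonal with diagonal entries $-k_i$, superdiagonal entries $1$, and subdiagonal entries $-1$. Thus $\|\mathrm e^{\Lambda t}\|\le\mathrm e^{-kt}$ with $k:=\min_ik_i$. Put $g(t):=\mathrm e^{\Lambda t}b$.

The swapping filters are $\dot\zeta=\Lambda\zeta+\Phi^T\hat\theta$ and $\dot\Phi_{\rm s}^T=\Lambda\Phi_{\rm s}^T+\Phi^T$, with $\zeta(0)=-e(0)$ and $\Phi_{\rm s}(0)=0$. The signal $p:=e+\zeta$ satisfies

$$
p=\Phi_{\rm s}^T\theta+\nu,\qquad \nu(t):=\varepsilon\int_0^tg(t-s)\,dW(s).\tag{3}
$$

The law of $\nu$ does not depend on the adaptation, but $\nu$ and $\Phi_{\rm s}$ are in general dependent.

## III. Composite Learning Design

For a window length $\tau>0$, define

$$
\Psi(t):=\int_{t-\tau}^t\Phi_{\rm s}\Phi_{\rm s}^Tds,\qquad q(t):=\int_{t-\tau}^t\Phi_{\rm s}p\,ds,\qquad S(t):=\sigma_{\min}(\Psi(t)).
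$$

Let $\mathbb T:=\{T_{\rm s},2T_{\rm s},\dots\}$ be the sampling times and $\sigma>0$ a threshold. A time $t\in\mathbb T$ is *admissible* if $S(t)\ge\sigma$. Let $\varpi:[0,\infty)\to[1,\infty)$ be a nondecreasing aging weight.

> **Algorithm 1** Excitation strength maximization with aging
>
> 1. Initialize $t_{\rm e}\leftarrow0$ and $\sigma_{\rm c}\leftarrow0$.
> 2. At each admissible $t$, if $S(t)/\varpi(t)\ge\sigma_{\rm c}$, set $\sigma_{\rm c}\leftarrow S(t)/\varpi(t)$ and $t_{\rm e}\leftarrow t$.

An update time is called a *record*. With $\varpi\equiv1$, this is the rule of [5] for the IE stage. When $N=1$ there are no partial IE stages, so it is the whole rule of [5].

Let $H(s):=\prod_i\alpha_i/(s+\alpha_i)$ have $\max\{n-1,1\}$ factors with $\alpha_i>0$. For $n=1$, the single factor avoids differentiating $e$. The impulse response $h$ of $H$ is a strictly positive probability density on $(0,\infty)$. Put $\Phi_{\rm f}:=h*\Phi$. Filtering $de-(\Lambda e-\Phi^T\hat\theta)dt$ by $H$ gives the available signal

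$$
z=\Phi_{\rm f}^T\theta+b\omega,\qquad\omega(t):=\varepsilon\int_0^th(t-s)\,dW(s).
$$

The high-order tuner of [5] is

$$
\dot{\hat\theta}=\kappa_1\Phi_{\rm f}(z-\Phi_{\rm f}^T\hat\theta)+\kappa_2\big(h*q(t_{\rm e})-(h*\Psi(t_{\rm e}))\hat\theta\big).\tag{4}
$$

It supplies the $n-1$ derivatives of $\hat\theta$ needed by the controller.

Write $R:=\Psi(t_{\rm e})$ and $\delta:=\hat\theta-\theta$. The *stored estimate* is $R^{-1}q(t_{\rm e})$, and its error is $m:=R^{-1}q(t_{\rm e})-\theta$. Before the first record, $R=0$ and we set $m=0$. Equations (3) and (4) give

$$
\dot\delta=-\big(\kappa_1\Phi_{\rm f}\Phi_{\rm f}^T+\kappa_2h*R\big)\delta+\kappa_1\Phi_{\rm f}b\,\omega+\kappa_2h*(Rm),\tag{5}
$$

$$
Rm=\int_{t_{\rm e}-\tau}^{t_{\rm e}}\Phi_{\rm s}\nu\,ds,\qquad \sigma\|m\|^2\le m^TRm\le\int_{t_{\rm e}-\tau}^{t_{\rm e}}\|\nu\|^2ds.\tag{6}
$$

The last inequality holds because $\Phi_{\rm s}^Tm$ is an orthogonal projection of $\nu$ on the stored window.

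Let $\eta$ collect $\nu$ and the state of the filter that generates $\omega$, and put $L(t):=\varepsilon\sqrt{\log t}$ for $t>1$. The following facts are standard.

*Lemma 1:* For all $t,r\ge0$,

$$
\mathbb P\Big\{\sup_{[t,t+1]}\|\eta\|>\varepsilon r\Big\}\le C\mathrm e^{-r^2/C}.\tag{7}
$$

Moreover, a.s.:

1. $\sup_{s\le t}\|\eta(s)\|\le CL(t)$ for all large $t$;
2. for each integer $U\ge1$, $\|\int_{t-U}^t\nu\,ds\|\le C\sqrt U\,L(t)$ for all large $t\in\mathbb T$, with $C$ independent of $U$;
3. $\eta$ is bounded in mean square, and $t^{-1}\int_0^t\omega^2ds\to\varepsilon^2\|h\|_{L^2}^2$.

*Proof:* The process $\eta/\varepsilon$ solves a stable linear equation driven by $W$, so its value at $t$ is Gaussian with bounded covariance. Integration by parts bounds its supremum on $[t,t+1]$ by $C(\|\eta(t)\|/\varepsilon+\sup_{[t,t+1]}|W-W(t)|)$. This proves (7), and the Borel–Cantelli lemma gives item 1. Item 2 follows from item 1, the identity

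$$
\Lambda\int_{t-U}^t\nu\,ds=\nu(t)-\nu(t-U)-\varepsilon b\,\big(W(t)-W(t-U)\big),
$$

and $\mathbb P\{|W(t)-W(t-U)|>2\sqrt{U\log t}\}\le2t^{-2}$. Item 3 is the ergodic theorem for the Ornstein–Uhlenbeck process $\eta$. ∎

## IV. Theoretical Results

### A. Closed-Loop Instability Results

This subsection considers one matched parameter: $N=1$, $\varphi_1=\dots=\varphi_{n-1}=0$, and $\varphi_n=\varphi$. Define $P_{-1}=0$, $P_0=1$, and $P_i(s)=(s+k_i)P_{i-1}(s)+P_{i-2}(s)$. Let row $i$ of $M\in\mathbb R^{n\times n}$ list the coefficients of $P_{i-1}$ in increasing degree. With $x_{\rm r}:=[y_{\rm r},\dots,y_{\rm r}^{(n-1)}]^T$, one has

$$
e=M(x-x_{\rm r}),\qquad(sI-\Lambda)^{-1}b=\frac{M[1,s,\dots,s^{n-1}]^T}{P_n(s)}.\tag{8}
$$

Put $\bar g:=\int_0^\infty g\,ds=-\Lambda^{-1}b$ and $\ell:=M^T\bar g$. The first entry of $\bar g$ is $1/P_n(0)>0$.

*Assumption 2:* The gains satisfy $g(s)^Tg(r)\ge0$ for all $s,r\ge0$.

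*Assumption 3:* The plant has one matched parameter, and $0<\varphi_-\le\varphi(x)\le\varphi_+$. For some $\gamma>0$,

$$
\varphi_+-\varphi(x)\ge c\,\big(1+(\ell^Tx)^+\big)^{-\gamma}\quad\text{on }\mathbb R^n,\tag{9}
$$

$$
\varphi_+-\varphi(x)\le C\,(1+\|x\|)^{-\gamma}\quad\text{on an open cone containing }[1,0,\dots,0]^T.\tag{10}
$$

For example, $\varphi(x)=2+\arctan(\ell^Tx)$ satisfies Assumption 3. Section V verifies both assumptions in every order. Let $R_*:=\tau\varphi_+^2\|\bar g\|^2$.

*Theorem 1:* Let Assumptions 1–3 hold, and let $\varpi\equiv1$, $\kappa_1,\kappa_2>0$, and $0<\sigma<R_*$. For every $\varepsilon>0$, every $\theta$, and every $x(0)$ and $\hat\theta(0)$, the closed-loop solution exists on $[0,\infty)$. Almost surely, for all large $t$,

$$
c\,\varepsilon\sqrt{\frac{\log t}{\log\log t}}\ \le\ \frac1t\int_0^t|e_1(s)|\,ds\ \le\ C\varepsilon\sqrt{\log t}.\tag{11}
$$

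The same bounds hold with $\tilde\theta$ in place of $e_1$. In particular, neither error is bounded in mean square.

The condition $\sigma<R_*$ only says that the memory can be used, since $\Psi<R_*$ by Lemma 2 below.

To prepare the proof, write $\phi(t):=\varphi(x(t))$, $\phi_{\rm f}:=h*\phi$, and $Y:=\Phi_{\rm s}^T=g*\phi$. Equations (2) and (5) become

$$
e=\mathrm e^{\Lambda t}e(0)+\nu-g*(\phi\delta),\tag{12}
$$

$$
\dot\delta=-(\kappa_1\phi_{\rm f}^2+\kappa_2h*R)\,\delta+\kappa_1\phi_{\rm f}\,\omega+\kappa_2h*(Rm).\tag{13}
$$

The signals $\phi,\phi_{\rm f},Y$, and $R$ are bounded by constants. For $t\ge1$, the decay coefficient in (13) lies between two positive constants. Thus (12) and (13) form an exponentially stable linear cascade driven by $m$ and $\eta$. Together with (6), this excludes finite escape.

Let $Z(t)$ be the sum of $\|e(t)\|$, $|\delta(t)|$, $|m(t)|$, $\sup_{[t-\tau,t]}\|\eta\|$, and the norm of the state of the filter generating $h*(Rm)$. Stability of the cascade gives

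$$
Z(t)\le C\mathrm e^{-c(t-s)}Z(s)+C\sup_{[s,t]}|m|+C\sup_{[s-\tau,t]}\|\eta\|,\qquad t\ge s\ge0.\tag{14}
$$

By (6) and Lemma 1, a.s.

$$
\sup_{s\le t}Z(s)\le CL(t)\quad\text{for all large }t.\tag{15}
$$

This proves the upper bounds in Theorem 1.

*Remark 1:* Assumption 2 gives $\liminf_{t\to\infty}\Psi(t)\ge\tau\varphi_-^2\|\bar g\|^2$, so PE holds on every sample path. If $\kappa_2=0$, or if the memory is frozen after its first record, the cascade and Lemma 1 show that $e$ and $\tilde\theta$ are bounded in mean square. The divergence is therefore caused by the continued selection of windows.

*Remark 2:* The mechanism is visible when $\delta$ is constant and $e(0)=0$. At a record, (6) and (12) give $m=\delta+R^{-1}\int_{t-\tau}^tY^Te\,ds$. Strong windows are those in which $\bar g^Te$ is large and positive, so they report that $\hat\theta$ is too small, whatever its value. Raising $\hat\theta$ then pushes the state to where $\varphi$ is smaller, and the windows that would reveal the error are discarded. The proof below does not freeze $\delta$.

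Define $w:=\bar g^Tg/\|\bar g\|^2$. Since $\bar g^Tg(s)=\int_0^\infty g(r)^Tg(s)dr$, Assumption 2 makes $w$ a strictly positive probability density. The function $\bar w(r):=\int_{(r-\tau)^+}^rw\,ds$ is continuous, positive for $r>0$, and at most $C\mathrm e^{-kr}$. Put $d:=\varphi_+-\phi$, so that $d=\varphi_+$ at negative times.

*Lemma 2:* For all $t\ge0$,

$$
c\,(\bar w*d)(t)\le R_*-\Psi(t)\le C\,(\bar w*d)(t).\tag{16}
$$

*Proof:* One has

$$
\varphi_+^2\|\bar g\|^2-\|Y(s)\|^2=\int_0^\infty\!\!\int_0^\infty g(r)^Tg(r')\big[\varphi_+d(s-r)+\phi(s-r)d(s-r')\big]dr\,dr'.
$$

By Assumption 2 and $0\le\phi\le\varphi_+$, this lies between $\varphi_+\|\bar g\|^2(w*d)(s)$ and twice that value. Integrate over the window. ∎

Closeness of the stored strength to $R_*$ is measured by the nondecreasing *level*

$$
\Xi(t):=(R_*-R(t))^{-1/\gamma}.
$$

The next lemma shows that a high level forces a large stored error.

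*Lemma 3:* There is a constant $c_1>0$ such that, a.s. on the event $\{\Xi(t)\to\infty\}$,

$$
m(t)\ge c_1\Xi(t)-o(L(t))\qquad\text{as }t\to\infty.
$$

*Proof:* Fix a path on which $\Xi\to\infty$ and on which Lemma 1 and (15) hold. It has infinitely many records.

*Step 1: Limit equations.* Take any sequence of records $t_j\to\infty$. For $f\in\{e,\delta,m,\nu,\omega\}$, the functions $f(t_j+\cdot)/L(t_j)$ are bounded in $L^\infty(-\infty,0)$. Along a subsequence, they converge weak-* to limits $f^\infty$, and $m(t_j)/L(t_j)$ converges to a number $\mu$.

Since $\Psi(t_j)\to R_*$, Lemma 2 gives $\phi(t_j+\cdot)\to\varphi_+$ in measure on bounded intervals. Hence the shifts of $Y$ and $\phi_{\rm f}$ converge pointwise to $\varphi_+\bar g$ and $\varphi_+$. The shifts of $R$ and $h*R$ converge to $R_*$.

Weak-* convergence is preserved by convolution with an integrable kernel, and by multiplication with uniformly bounded factors that converge locally in measure. Put

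$$
\rho:=\kappa_1\varphi_+^2+\kappa_2R_*,\qquad\pi_1:=\kappa_1\varphi_+^2/\rho\in(0,1),\qquad\pi_2:=1-\pi_1.
$$

Passing to the limit in (12), (13), and the identity $g*\omega=h*\nu$ gives

$$
\nu^\infty=e^\infty+\varphi_+\,g*\delta^\infty,\qquad g*\omega^\infty=h*\nu^\infty,
$$

$$
\dot\delta^\infty=\rho\big(-\delta^\infty+\pi_1\omega^\infty/\varphi_++\pi_2\,h*m^\infty\big),
$$

the last in the sense of distributions. Its only bounded solution on $(-\infty,0)$ is $\delta^\infty=E*(\pi_1\omega^\infty/\varphi_++\pi_2h*m^\infty)$, where $E(s):=\rho\mathrm e^{-\rho s}$.

Define the strictly positive probability density $K:=E*h$ and the scalar functions

$$
a:=\frac{\bar g^Te^\infty}{\varphi_+\|\bar g\|^2},\qquad\xi:=\frac{\bar g^T\nu^\infty}{\varphi_+\|\bar g\|^2}.
$$

Then $\xi=a+w*\delta^\infty$ and $w*\omega^\infty/\varphi_+=h*\xi$. Eliminating $\delta^\infty$, and passing to the limit in (6), yields

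$$
\xi=a+\pi_1K*\xi+\pi_2K*w*m^\infty,\qquad\mu=\frac1\tau\int_{-\tau}^0\xi\,ds.\tag{17}
$$

By (9), $\ell^Tx(t_j+\cdot)\to+\infty$ locally in measure. Also $\bar g^Te=\ell^Tx-\ell^Tx_{\rm r}$ with $x_{\rm r}$ bounded. By (15), the negative part of $\bar g^Te(t_j+\cdot)/L(t_j)$ therefore tends to zero in $L^1_{\rm loc}$. Thus $a\ge0$.

Next, (16) gives $\Xi(t_j)^{-\gamma}\ge c\int_{t_j-\tau}^{t_j-\tau/2}d(s)\,ds$. By (9) and Jensen's inequality, $\int_{t_j-\tau}^{t_j}(\ell^Tx)^+ds\ge c\,\Xi(t_j)-C$. Hence, for a constant $c_1>0$,

$$
\frac1\tau\int_{-\tau}^0a\,ds\ge c_1\limsup_j\frac{\Xi(t_j)}{L(t_j)}.\tag{18}
$$

*Step 2: A maximum principle.* We show that $\liminf_{t\to\infty}m(t)/L(t)\ge0$. Suppose that this lower limit is $-\mu_0<0$. Since $m$ is constant between records and $L$ increases, it is attained along records. Apply Step 1 to those records, so that $\mu=-\mu_0$ and $m^\infty\ge-\mu_0$. By (17),

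$$
\xi+\mu_0\ge\pi_1K*(\xi+\mu_0).
$$

Taking essential infima and using $\pi_1<1$ gives $\xi+\mu_0\ge0$. Its integral over $(-\tau,0)$ is zero by (17), so it vanishes almost everywhere on that interval. Since $\pi_1>0$ and $K>0$, the displayed inequality forces $\xi=-\mu_0$ almost everywhere on $(-\infty,0)$. However, item 2 of Lemma 1 gives $|\int_{-U}^0\xi\,ds|\le C\sqrt U$ for every integer $U\ge1$. This is a contradiction for large $U$.

*Step 3: Conclusion.* For any sequence of records, Step 2 gives $m^\infty\ge0$. Taking essential infima in (17) gives $\xi\ge0$, and then $\xi\ge a$. By (17) and (18), $\mu\ge c_1\limsup_j\Xi(t_j)/L(t_j)$. Every sequence of records tending to infinity has a subsequence with this property, so the lemma holds along records. It extends to all $t$ because $m$ and $\Xi$ are constant between records and $L$ increases. ∎

The next lemma shows that a well-tuned loop reaches a high level with a probability that is not too small. Fix $0<\lambda\le k/(4+4\gamma)$ such that $[1,\lambda,\dots,\lambda^{n-1}]^T$ lies in the cone of (10). For $X>1$, let $T(X)$ be the least element of $\mathbb T$ that is at least $(\log X)/(2\lambda)$. Let $\mathcal F_t$ be the filtration of $W$.

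*Lemma 4:* There are constants $c_2,C_*>0$ such that the following holds for all sufficiently large $X$, with $T:=T(X)$ and $A:=X/\sqrt T$. For every $t_0\in\mathbb T$, on the event $\{Z(t_0)\le A\}$,

$$
\mathbb P\{\Xi(t_0+T)\ge c_2X\mid\mathcal F_{t_0}\}\ge\exp(-C_*X^2/\varepsilon^2).
$$

*Proof:* Condition on $\mathcal F_{t_0}$ and measure time $s\in[0,T]$ from $t_0$. Choose $0<k_0<\min\{k,\min_i\alpha_i\}$, and set

$$
f(s):=X\mathrm e^{-\lambda(T-s)},\qquad\varrho(s):=A\mathrm e^{-k_0s}+f(s),\qquad B(s):=2A+C_2\int_0^s\varrho(r)\,dr,
$$

with $C_2$ fixed below. Note that $B\le C(A+f)$ and $c\sqrt X\le f(0)\le\sqrt X$.

*Step 1: Change of measure.* Let $s_*$ be the first time at which $|\delta|=B$, with $s_*=\infty$ if there is none. The adapted process $\upsilon:=\varepsilon^{-1}(\phi\delta+f)\mathbf 1_{\{s\le s_*\}}$ is bounded, and

$$
\int_0^T\upsilon^2ds\le C(A^2T+X^2)/\varepsilon^2\le C_*X^2/\varepsilon^2=:\mathcal E.
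$$

By Girsanov's theorem [15, Sec. 3.5], there is an equivalent measure $\mathbb Q$ under which $dW':=dW-\upsilon\,ds$ defines a Brownian motion, and

$$
\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(-\int_0^T\upsilon\,dW'-\frac12\int_0^T\upsilon^2ds\Big).
$$

Let $\nu'$ and $\omega'$ be built from $W'$ as $\nu$ and $\omega$ are built from $W$, starting from zero at $s=0$. Define

$$
\mathcal G:=\Big\{\sup_{[0,T]}(\|\nu'\|+|\omega'|)\le f(0)\Big\}.
$$

By (7), $\mathbb Q(\mathcal G)\ge3/4$ for large $X$. Chebyshev's inequality gives $\mathbb Q\{\int_0^T\upsilon\,dW'>2\sqrt{\mathcal E}\}\le1/4$. Hence, for large $X$,

$$
\mathbb P(\mathcal G)\ge\tfrac12\exp(-2\sqrt{\mathcal E}-\mathcal E/2)\ge\mathrm e^{-\mathcal E}.
$$

*Step 2: On $\mathcal G$, the barrier $B$ is not reached.* Up to time $s_*$, one has $\varepsilon\,dW=(\phi\delta+f)ds+\varepsilon\,dW'$. Therefore

$$
\nu=g*(\phi\delta\mathbf 1_{s\ge0})+r_1,\qquad\omega=h*(\phi\delta\mathbf 1_{s\ge0})+r_2,\qquad h*(Rm)=h*(Rm\mathbf 1_{s\ge0})+r_3.
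$$

The remainders consist of free responses, responses to $f$, and $\nu'$ or $\omega'$. On $[-\tau,0]$, $r_1=\nu$. Since $Z(t_0)\le A$, on $\mathcal G$ we have

$$
\sup_{[s-\tau,s]}\|r_1\|+|r_2(s)|+|r_3(s)|\le C\varrho(s).
$$

The constants in this step do not depend on $C_2$.

Assumption 2 gives $Y(s)^Tg(r)\ge0$ for all $r\ge0$. Hence

$$
\big|Y^T\big(g*(\phi\delta\mathbf 1_{s\ge0})\big)\big|\le B\,Y^T(g*\phi)=B\|Y\|^2.
$$

At any new record up to $s_*$, (6) and $R\ge\sigma$ now yield $|m|\le B+C_0\varrho$ for a constant $C_0$. If $C_2\ge C_0k_0$, the right side is nondecreasing. Since $|m|\le A$ initially, the same bound holds between records.

Suppose that $s_*\le T$. As $h\ge0$, at that time

$$
|\omega|\le\phi_{\rm f}B+C\varrho,\qquad|h*(Rm)|\le(h*R)B+C\varrho.
$$

The terms containing $B$ cancel in (13), which leaves $\frac d{ds}|\delta|\le C_1\varrho$ for a constant $C_1$. Choose $C_2>\max\{C_0k_0,C_1\}$. Then $\frac d{ds}(|\delta|-B)<0$ at $s_*$, which is impossible at a first hitting time.

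*Step 3: The final window is strong.* On $\mathcal G$ we now have $de=(\Lambda e+bf)ds+\varepsilon b\,dW'$ throughout $[0,T]$. For $s\in[T/2,T]$, it follows that

$$
\|e-f(s)(\lambda I-\Lambda)^{-1}b\|\le CX\mathrm e^{-kT/2}+f(0)\le C\sqrt X,\qquad f(s)\ge cX^{3/4}.
$$

By (8), for large $X$ the state lies in the cone of (10) and satisfies $\|x\|\ge cf(s)$. Thus $d\le Cf^{-\gamma}$ on this interval. Lemma 2 gives

$$
R_*-\Psi(t_0+T)\le CX^{-\gamma}\int_0^{T/2}\mathrm e^{-(k-\lambda\gamma)r}dr+C\mathrm e^{-kT/2}\le CX^{-\gamma}.
$$

For large $X$, the time $t_0+T$ is admissible because $\sigma<R_*$. Hence $R(t_0+T)\ge\Psi(t_0+T)$, and $\Xi(t_0+T)\ge c_2X$ on $\mathcal G$. ∎

*Proof of Theorem 1:* Only the lower bounds remain. For large integers $j$, put

$$
X_j:=\frac{L(2^j)}{\sqrt{2C_*}},\qquad T_j:=T(X_j),\qquad A_j:=\frac{X_j}{\sqrt{T_j}}.
$$

Then $T_j\sim(\log j)/(4\lambda)$, and $A_j$ is of order $\varepsilon\sqrt{j/\log j}$.

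Fill $[2^{j-1},2^j]$ with $J_j\sim2^{j-1}/(3T_j)$ consecutive blocks $[t_1,t_1+3T_j]$, where $t_1\in\mathbb T$. These form generation $j$. Call a block *quiet* if $\|\eta\|\le\sqrt{A_j}$ on $[t_1-\tau,t_1+2T_j]$. Call it *ready* if $Z(t_1+2T_j)\le A_j$.

*Step 1: A quiet block that is not ready has large errors.* We use (15) and the fact that $L(2^j)\mathrm e^{-cT_j}=o(A_j)$ for every $c>0$. In a quiet block, (6) shows that any record in $[t_1,t_1+2T_j]$ has $|m|\le C\sqrt{A_j}=o(A_j)$.

Fix a small constant $c_3>0$. If $|m(t_1+T_j)|\le c_3A_j$, this bound persists until $t_1+2T_j$. Then (14) gives $Z(t_1+2T_j)\le Cc_3A_j+o(A_j)\le A_j$, so the block is ready.

In a quiet block that is not ready, there is therefore no record in $[t_1,t_1+T_j]$. On that interval, $m$ and $R\ge\sigma$ are constant and $|m|>c_3A_j$. Suppose that $m>0$; the other sign is treated in the same way. On $[t_1+T_j/4,t_1+T_j]$, the forcing term in (13) is at least $\kappa_2\sigma c_3A_j/2$. It follows that

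$$
\delta\ge cA_j\quad\text{on }\mathcal I:=[t_1+T_j/2,\ t_1+T_j].
$$

Integrating $\frac d{dt}(e-\nu)=\Lambda(e-\nu)-b\phi\delta$ over $\mathcal I$ gives

$$
\int_{\mathcal I}e_1\,ds=-\frac1{P_n(0)}\int_{\mathcal I}\phi\delta\,ds+O\big(L(2^j)+T_j\sqrt{A_j}\big).
$$

The last term is $o(A_jT_j)$. Thus the integrals of $|e_1|$ and $|\delta|$ over the block are both at least $cA_jT_j$.

*Step 2: Most blocks are quiet.* By (7), a block fails to be quiet with probability at most $CT_j\exp(-A_j/(C\varepsilon^2))$. This is summable in $j$. By Markov's inequality and the Borel–Cantelli lemma, a.s. at least three quarters of the blocks in every large generation are quiet.

*Step 3: Ready blocks cannot be frequent in two consecutive generations.* Call a generation *poor* if fewer than a quarter of its blocks are ready. By Lemma 4, a ready block ends with $\Xi\ge c_2X_j$ with conditional probability at least $2^{-j/2}$. Conditioning successively at the ready blocks gives

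$$
\mathbb P\{\text{generation }j\text{ is not poor and }\Xi(2^j)<c_2X_j\}\le(1-2^{-j/2})^{J_j/4}.
$$

This is summable. Hence a.s. every large generation $j$ that is not poor has $\Xi(2^j)\ge c_2X_j$.

If there are infinitely many such generations, then $\Xi\to\infty$. For all large such $j$, Lemma 3 gives

$$
m(t)\ge c_1c_2X_j-o(X_j)>A_{j+1},\qquad2^j\le t\le2^{j+1}.
$$

No block of generation $j+1$ is then ready. In either case, for every large $j$, generation $j$ or generation $j+1$ is poor.

In a large poor generation, at least half of the blocks are quiet and not ready. By Step 1, the integrals of $|e_1|$ and $|\delta|$ over $[0,2^{j+1}]$ are at least $c\,2^j\varepsilon\sqrt{j/\log j}$ for every large $j$. Choosing $j$ with $2^{j+1}\le t<2^{j+2}$ proves the lower bounds. ∎

### B. Parameter Boundedness Results

We return to the general system (1). Assumptions 2 and 3 are no longer imposed.

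*Theorem 2:* Let Assumption 1 hold, $\kappa_1\ge0$, $\kappa_2>0$, and

$$
\liminf_{t\to\infty}\frac{\varpi(t)}{\log t}>0.\tag{19}
$$

There is a random variable $\Gamma$ with an exponential tail, determined by $W,\Lambda,\tau,T_{\rm s}$, and $\varpi$ alone, for which the following holds a.s. Let $t_0$ be any admissible time, and put $\bar V:=\varepsilon^2\Gamma\varpi(t_0)/S(t_0)$.

1. For $t\ge t_0$, as long as the solution exists, $\|m(t)\|^2\le\bar V$. If $\kappa_1=0$, then $\hat\theta$ is also bounded on the interval of existence.
2. If the solution exists on $[0,\infty)$, then
$$
\limsup_{t\to\infty}\frac1t\int_0^t\|\tilde\theta\|^2ds\le\bar V+\frac{\varepsilon^2\kappa_1\|h\|_{L^2}^2}{2\kappa_2\sigma}.
$$
3. If, in addition, $\Phi$ is bounded, then $e$ is bounded in mean square.

*Proof:* Define

$$
\Gamma:=\sup_{t\in\mathbb T}\frac1{\varepsilon^2\varpi(t)}\int_{t-\tau}^t\|\nu\|^2ds.
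$$

By (19) and $\varpi\ge1$, one has $\varpi(t)\ge c\log(\mathrm e+t)$. For large $r$, (7) gives

$$
\mathbb P\{\Gamma>r\}\le C\sum_{t\in\mathbb T}(\mathrm e+t)^{-cr}\le C\mathrm e^{-r/C}.
$$

Put $S_{\rm e}:=\sigma_{\min}(R)$. The stored window maximizes $S/\varpi$ over the admissible times so far. For $t\ge t_0$, (6) therefore gives

$$
S_{\rm e}\|m\|^2\le m^TRm\le\varepsilon^2\Gamma\varpi(t_{\rm e})\le S_{\rm e}\bar V.\tag{20}
$$

This proves the bound on $m$.

Let $V:=\|\delta\|^2$. In (5), use $h\ge0$ and $2\delta^TRm\le\delta^TR\delta+m^TRm$, and complete the square in the $\kappa_1$ terms. With (20), this gives

$$
\begin{aligned}
\dot V&\le-\kappa_2\delta^T(h*R)\delta+\kappa_2h*(m^TRm)+\tfrac12\kappa_1\omega^2\\
&\le-\kappa_2(h*S_{\rm e})(V-\bar V)+\tfrac12\kappa_1\omega^2+r_0(t).
\end{aligned}\tag{21}
$$

Here $r_0\ge0$ is the exponentially decaying contribution of times before $t_0$. It vanishes if $t_0$ is the first admissible time. With that choice and $\kappa_1=0$, we obtain $V\le\max\{V(0),\bar V\}$, which completes item 1.

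Since $\liminf_{t\to\infty}h*S_{\rm e}\ge\sigma$, the function $V_1:=(V-\bar V)^+$ satisfies

$$
\dot V_1\le-\kappa_2(\sigma-o(1))V_1+\tfrac12\kappa_1\omega^2+r_0
$$

almost everywhere. Integrating and using Lemma 1 proves item 2. By (2), $e-\nu$ is the state of a stable linear system with input $\Phi^T\tilde\theta$, which proves item 3. ∎

*Remark 3:* For the plants of Theorem 1, the solution is global and $\Phi$ is bounded. The choice $\varpi(t)=\log(\mathrm e+t)$ therefore makes both errors bounded in mean square; if no time is admissible, this follows from Remark 1. Aging also preserves noise-free learning. For $\varepsilon=0$, (21) gives exponential parameter convergence along any global solution that has an admissible time.

The next theorem shows that (19) cannot be weakened in Theorem 2.

*Theorem 3:* Suppose that $\liminf_{t\to\infty}\varpi(t)/\log t=0$. There is a plant (1) with $n=N=1$, $\beta=1$, and a smooth sublinear regressor depending only on $\varpi$, with the following property. For $\kappa_1=0$, any positive values of $\varepsilon$ and the other design parameters, and any reference satisfying Assumption 1, the solution is global and both $\hat\theta$ and $m$ are a.s. unbounded.

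*Proof:* *Step 1: The regressor.* Choose $t_j\to\infty$ with $\varpi(t_j)\le j^{-3}\log t_j$ and $\log t_{j+1}\ge4\log t_j$. Choose a smooth nonincreasing function $\chi>0$, constant near zero, with $\chi(\sqrt{\log t_j})=1/j$. Set $\varphi(x):=x\chi(|x|)$.

As $r\to\infty$, one has $\chi(r)\to0$ and $\chi(2r)/\chi(r)\to1$. Consequently, for each fixed $C$,

$$
\sup_{|x|\le Cr}|\varphi(x)-\chi(r)x|=o(r\chi(r)).\tag{22}
$$

Indeed, monotonicity gives this when $|x|/r$ is bounded away from zero. For small $|x|/r$, iterate $\chi(s)\le\sqrt2\,\chi(2s)$, valid for large $s$, to obtain $|x|\chi(|x|)\le C\sqrt{|x|r}\,\chi(r)$.

With $\kappa_1=0$, (5) gives $|\delta(t)|\le\max\{|\delta(0)|,\sup_{s\le t}|m(s)|\}$. By (6) and sublinearity, the solution is global. It also suffices to prove that $\delta$ is unbounded.

*Step 2: Extreme noise windows.* Extend $W$ to negative times, and let $\nu_0$ be the stationary version of $\nu$. Their difference decays exponentially. Define

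$$
F(t):=\int_{t-\tau}^t(g*\nu_0)^2ds,\qquad G(t):=\int_{t-\tau}^t(g*\nu_0)\,\nu_0\,ds.
$$

Replacing $\varepsilon\,dW(t+s)$ by $f(s)ds$ gives quadratic forms $F[f]$ and $G[f]$ on $L^2(-\infty,0)$. They are of trace class, because $f\mapsto g*f$ and $f\mapsto g*g*f$ are Hilbert–Schmidt maps into $L^2(-\tau,0)$.

Let $\lambda_*>0$ be the maximum of $F[f]$ on the unit ball. Since $g(s)=\mathrm e^{-ks}>0$, replacing a sign-changing $f$ by $|f|$ strictly increases $F$. Every maximizer thus has one sign and satisfies $G[f]>0$.

It follows that, for some $\epsilon_0>0$, the maximum of $F-\epsilon_0G$ on the unit ball is less than $\lambda_*$. Otherwise there would be $f_i$ in the ball with $F[f_i]-G[f_i]/i\ge\lambda_*$. A weak limit would maximize $F$ and satisfy $G\le0$.

Hence $F(t)-\epsilon_0G(t)$ has the law of $\varepsilon^2\sum_i\mu_i\mathcal N_i^2$, where the $\mathcal N_i$ are independent standard Gaussians, $\sum_i|\mu_i|<\infty$, and $\sup_i\mu_i^+<\lambda_*$. Choose $\sup_i\mu_i^+<\lambda''<\lambda'<\lambda_*$. The exponential moment of order $1/(2\lambda''\varepsilon^2)$ is finite, so

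$$
\mathbb P\{F(t)-\epsilon_0G(t)>2\lambda'L(t)^2\}\le Ct^{-\lambda'/\lambda''}.
$$

By the Borel–Cantelli lemma, a.s.

$$
F(t)-\epsilon_0G(t)\le2\lambda'L(t)^2\quad\text{for all large }t\in\mathbb T.\tag{23}
$$

On the other hand, a.s.

$$
\max_{s\in\mathbb T,\ s\le t}F(s)\ge(2\lambda_*-o(1))L(t)^2.\tag{24}
$$

To see this, take a maximizer $f_*$. Then $F(s)\ge\lambda_*\varepsilon^2\big(\int_{-\infty}^0 f_*(r)\,dW(s+r)\big)^2$. Split the integral at $r=-U$, and let $\epsilon_U^2$ be the variance of the remote part. The recent parts are independent along a subgrid of spacing at least $U$, so their maximum is a.s. asymptotic to $\sqrt{2(1-\epsilon_U^2)\log t}$. The remote parts are eventually bounded by $2\epsilon_U\sqrt{\log t}$. Letting $U\to\infty$ proves (24).

*Step 3: Contradiction.* Fix a path on which Lemma 1, (23), and (24) hold, and suppose that $\delta$ is bounded. Write $L=L(t)$. Equation (12) remains valid. With sublinearity, it gives first $\sup_{[0,t]}|x|=O(L)$ and then $\sup_{[0,t]}|x-\nu|=o(L)$. By (22), uniformly for $0\le s\le t$,

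$$
\Psi(s)=\chi(L)^2\big(F(s)+o(L^2)\big),\qquad\int_{s-\tau}^s\Phi_{\rm s}\nu\,dr=\chi(L)\big(G(s)+o(L^2)\big).\tag{25}
$$

By (24), (25), and the choice of $t_j$, the maximum of $\Psi/\varpi$ over admissible times up to $t_j$ is at least $c\varepsilon^2j$ for large $j$. There are therefore infinitely many records.

Since $\varpi$ is nondecreasing, $\Psi$ at a record is at least as large as at every earlier sampling time. Thus (24) and (25) give $F(t)\ge(2\lambda_*-o(1))L^2$ along records. By (23), $G(t)\ge cL^2$ at all late records. Since $F(t)\le CL^2$, (6) and (25) yield

$$
m(t)\ge\frac c{\chi(L(t))}\to\infty
$$

along records, and hence $m(t)\to\infty$ along all times. But then

$$
\dot\delta(t)=\kappa_2\int_0^th(t-s)R(s)\big(m(s)-\delta(t)\big)ds\to\infty,
$$

which contradicts the boundedness of $\delta$. ∎

*Corollary 1:* For $\kappa_1=0$ and $\kappa_2>0$, Algorithm 1 keeps $\hat\theta$ a.s. bounded on the interval of existence, for every plant satisfying Assumption 1, if and only if (19) holds.

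## V. Illustrative Examples

This section verifies the hypotheses of Theorem 1 analytically. Note that $\pi/2-\arctan r$ lies between two positive multiples of $(1+r^+)^{-1}$. By (8), the first entry of $\ell$ is $\ell_1=P_n(0)\|\bar g\|^2>0$.

*Case 1: A first-order plant.* Consider

$$
dx=\big(\theta(2+\arctan x)+u\big)dt+\varepsilon\,dW.
$$

Assumptions 2 and 3 hold for every $k_1>0$, with $\gamma=1$. Whenever $\sigma<R_*$, the averaged tracking error diverges for every reference in Assumption 1. This is so even if $e(0)=0$ and $\hat\theta(0)=\theta$.

*Case 2: The controller settings of [5].* Take $n=3$, $k_1=k_2=k_3=1$, $\kappa_1=\kappa_2=\tau=3$, $\sigma=10^{-4}$, and $H(s)=25/(s+5)^2$. The matrix $\Lambda+I$ is skew-symmetric with eigenvalues $0$ and $\pm\mathrm i\sqrt2$. Direct calculation gives

$$
g(s)^Tg(r)=\mathrm e^{-s-r}\cos^2\frac{s-r}{\sqrt2},\qquad\bar g=\tfrac13[1,1,2]^T,\qquad\ell=\tfrac13[6,5,2]^T.
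$$

Hence Theorem 1 applies to the matched regressor $\varphi(x)=2+\arctan(6x_1+5x_2+2x_3)$, for which $R_*=2(2+\pi/2)^2>\sigma$. The plant and the noise channel differ from those simulated in [5].

*Case 3: Arbitrary order.* Let $k_i-k_{i+1}>4$ for all $i<n$. The polynomial $P_i$ is the characteristic polynomial of the leading $i\times i$ block of $\Lambda$. The Gershgorin discs of that block are disjoint, so its $j$th eigenvalue is real and within distance $2$ of $-k_j$.

The $i$th entry of $g$ has the transform $P_{i-1}/P_n$. Pair its $j$th zero with its $(j+1)$th pole. This writes the transform as a product of first-order lags and factors $(s+a)/(s+a')$ with $a>a'$. Each factor has a nonnegative impulse response, so $g\ge0$ entrywise and Assumption 2 holds.

Assumption 3 holds for

$$
\varphi(x)=2+\arctan\Big(x_1-\mu\sqrt{1+x_2^2+\dots+x_n^2}\Big),\qquad\mu>\|\ell\|/\ell_1,
$$

because the argument of the arctangent is at most $\ell^Tx/\ell_1$ and grows linearly on a narrow cone. In every order, a single plant is therefore destabilized for an open set of gains.

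## VI. Conclusions

Keeping the most exciting window can make CLBC almost surely unstable under arbitrarily weak white input noise, even when PE holds. This has been proved in every order for algebraically saturating matched regressors, under a positivity condition on the gains. The divergence is slow and does not conflict with the noise-free theorems or the finite-horizon simulations of [5]. It does rule out any time-uniform bound on the averaged error in terms of the noise intensity. Logarithmic aging removes it without additional memory.

The factor $\sqrt{\log\log t}$ in (11) remains unresolved, and the necessity of (19) has been proved only for $\kappa_1=0$. Measurement noise, partial IE stages, and adaptive laws with projection are left for further study.

## References

[1] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[2] G. Chowdhary and E. Johnson, "A singular value maximizing data recording algorithm for concurrent learning," in *Proc. Amer. Control Conf.*, 2011.

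[3] Y. Pan, L. Pan, and H. Yu, "Composite learning control with application to inverted pendulums," arXiv:1507.07844, 2015.

[4] J. Shen, W. Wang, C. Wen, and J. Lü, "Composite learning adaptive control without excitation condition," arXiv:2408.01731, 2024.

[5] T. Shi, S. Li, C. Wen, and Y. Pan, "Composite learning control with modular backstepping and high-order tuners," arXiv:2401.10785, 2024.

[6] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[7] A. S. Morse, "High-order parameter tuners for the adaptive control of linear and nonlinear systems," in *Systems, Models and Feedback: Theory and Applications*. Birkhäuser, 1992.

[8] M. Mühlegg, G. Chowdhary, and E. Johnson, "Concurrent learning adaptive control of linear systems with noisy measurements," in *Proc. AIAA Guid., Navig., Control Conf.*, 2012.

[9] R. Kamalapurkar, B. Reish, G. Chowdhary, and W. E. Dixon, "Concurrent learning for parameter estimation using dynamic state-derivative estimators," *IEEE Trans. Autom. Control*, vol. 62, no. 7, 2017.

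[10] O. S. Patil, "Neural ODEs meet concurrent learning: Stable online learning with Lyapunov guarantees," arXiv:2609.32289, 2026.

[11] J. E. Smith and R. L. Winkler, "The optimizer's curse: Skepticism and postdecision surprise in decision analysis," *Manage. Sci.*, vol. 52, no. 3, 2006.

[12] M. Csörgő and P. Révész, *Strong Approximations in Probability and Statistics*. Academic Press, 1981.

[13] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, no. 1, 1982.

[14] G. C. Goodwin, P. J. Ramadge, and P. E. Caines, "Discrete time stochastic adaptive control," *SIAM J. Control Optim.*, vol. 19, no. 6, 1981.

[15] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
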